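\documentclass[11pt,leqno,letterpaper]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Supp}[1]{\operatorname{supp}(#1)}

\begin{document}

\title[A Short Proof for the Regularized Formulation of the MCP]
{A Short Equivalence Proof for the General Regularized Formulation of the
Maximum Clique Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we give a short proof of a theorem of Hungerford and Rinaldi,
which matches the global and local maximizers of a regularized Motzkin--Straus
program with the maximum and maximal cliques of a graph. The only analytic tool
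is Jensen's inequality: the proof uses no derivatives and no optimality
conditions. It applies to a larger class of regularizers, and it gives an
explicit neighborhood in which each maximal clique is optimal.
\end{abstract}

\maketitle

\section{Introduction.}
\label{sectIntro}

Fix a simple graph $G$ with vertices $\V=\{1,\ldots,n\}$ and adjacency matrix
$\m{A}=(a_{ij})$. By a \emph{clique} we mean a non-empty set of pairwise
adjacent vertices. A clique is \emph{maximal} if no vertex can be added to it,
and \emph{maximum} if it has the largest possible size, $\omega(G)$. The
\emph{Maximum Clique Problem} (MCP) asks for a clique of that size; see
\cite{BBPP} for a survey.

Continuous approaches to the MCP work in the simplex
\[
\Delta:=\{\m{x}\in\mathbb{R}^n\;:\;\m{x}\ge\m{0},\ \m{1}\tr\m{x}=1\}\;,
\]
where a non-empty set $S\subseteq\V$ is represented by its
\emph{characteristic vector} $\m{x}(S)$, equal to $1/|S|$ on $S$ and to $0$
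elsewhere. Motzkin and Straus \cite{MS} proved that the characteristic vector of
a maximum clique maximizes $\m{x}\tr\m{A}\m{x}$ over $\Delta$. Their program can
also have maximizers which represent no clique \cite{PJ}. Bomze \cite{Bomze}
removed these by adding $\frac12\|\m{x}\|_2^2$ to the objective, and in
\cite{BBPR} the coefficient $\frac12$ was replaced by any number in $(0,1)$.
Hungerford and Rinaldi \cite{HR} then allowed a general regularizer $\Phi$,
\begin{equation}\label{P}
\begin{array}{c}
\max\quad f(\m{x}):=\m{x}\tr\m{A}\m{x}+\Phi(\m{x})\\[2pt]
\mbox{subject to}\quad\m{x}\in\Delta\;,
\end{array}
\end{equation}
and obtained the result below.

\begin{theorem}[Propositions 2.4 and 2.5 of \cite{HR}]\label{HRtheorem}
Let $\Phi$ be twice continuously differentiable on an open set containing
$\Delta$, and suppose that at each $\m{x}\in\Delta$
\begin{itemize}
\item[{\rm(C1)}] $\nabla^2\Phi(\m{x})$ is positive semidefinite,
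\item[{\rm(C2)}] $\|\nabla^2\Phi(\m{x})\|_2<2$,
\item[{\rm(C3)}] permuting the entries of $\m{x}$ does not change $\Phi(\m{x})$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[{\rm 1.}] The characteristic vector of a clique is a global maximizer of
\eqref{P} exactly when the clique is maximum.
\item[{\rm 2.}] If $\nabla^2\Phi$ is positive definite throughout $\Delta$, then
the local maximizers of \eqref{P} are exactly the characteristic vectors of the
maximal cliques, and all of them are strict.
\end{itemize}
\end{theorem}

The proof in \cite{HR} passes through two auxiliary programs and eight
intermediate results. Its hardest step is to show that a maximal clique gives a
local maximizer. For this, feasible directions are decomposed into edge
directions of $\Delta$ by a result from \cite{HH}, the two terms of $f$ are
differentiated along each edge direction, and a second-order sufficient condition
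is verified on the critical cone. Recent work has kept to this route. The
strategy of \cite{HR} is adapted to an adversarial clique problem in \cite{BFRS},
and its lemmas and second-order test are reused for $s$-plexes in \cite{BBR}. The
shortest argument we know of is that of Miri, Emami, and Wang
\cite[Theorem 3.1]{MEW}. It covers only $\Phi=\alpha\|\cdot\|_2^2$, where the
gradient is explicit, and it too rests on a second-order test (the
Karush--Kuhn--Tucker conditions with strict complementarity and a definite
reduced Hessian).

We prove all of Theorem \ref{HRtheorem} by comparing values of $f$ directly. Two
classical operations are used. The first averages entries of $\m{x}$, which
cannot increase a symmetric convex function; this is a basic fact in the theory
of majorization \cite[Chapter 3]{MOA}. The second shifts weight between
non-adjacent vertices; it is the device of Motzkin and Straus \cite{MS}, a
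continuous form of Zykov's symmetrization \cite{Zykov}. Our proofs of the global
statement, and of the fact that every local maximizer comes from a maximal
clique, are condensed forms of the arguments in \cite{MS,HR}. What we believe to
be new is the treatment of the hardest step. We average once over the clique and
once over its complement. This places the point on a single line segment, where
convexity of $\Phi$ gives the required bound.

Section \ref{sectProof} contains the proof, which relies on no outside result
other than Jensen's inequality. Section \ref{sectExamples} lists some
regularizers covered by the proof but not by the second part of
Theorem \ref{HRtheorem}, and Section \ref{sectConclusions} sums up.

{\bf Notation.}
We write $\m{0}$ and $\m{1}$ for the vectors of zeros and of ones, $\m{I}$ for
the identity matrix, and $\m{e}_i$ for its $i$-th column. We set
$\Supp{\m{x}}:=\{i:x_i\neq0\}$ and
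$\Delta(S):=\{\m{x}\in\Delta:\Supp{\m{x}}\subseteq S\}$. A function on $\Delta$
is \emph{symmetric} if it is invariant under permutations of the entries of its
argument. A point $\m{x}\in\Delta$ is a \emph{local} (resp.\ \emph{strict local})
\emph{maximizer} of \eqref{P} if $f(\m{y})\le f(\m{x})$ (resp.\
$f(\m{y})<f(\m{x})$) for all $\m{y}\in\Delta\setminus\{\m{x}\}$ close enough to
$\m{x}$.

\section{Global and local equivalence.}
\label{sectProof}

In this section, $\Phi:\Delta\to\mathbb{R}$ is any function such that
\begin{itemize}
\item[(A1)] $\Phi$ is convex,
\item[(A2)] $g(\m{x}):=\|\m{x}\|_2^2-\Phi(\m{x})$ is strictly convex,
\item[(A3)] $\Phi$, and hence $g$, is symmetric.
\end{itemize}
These follow from (C1), (C2), and (C3) respectively; for the second, note that
(C2) makes $\nabla^2g=2\m{I}-\nabla^2\Phi$ positive definite. Likewise, $\Phi$ is
strictly convex when $\nabla^2\Phi$ is positive definite on $\Delta$. So
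Theorem \ref{HRtheorem} is contained in Propositions \ref{propGlobal} and
\ref{propLocal} below.

Let $\m{B}:=\m{1}\m{1}\tr-\m{I}-\m{A}$ be the adjacency matrix of the complement
of $G$. As is usual in the quadratic case (see, for instance, \cite{MEW}), we use
$\m{1}\tr\m{x}=1$ to write
\begin{equation}\label{split}
f(\m{x})=1-g(\m{x})-\m{x}\tr\m{B}\m{x}\qquad\forall\;\m{x}\in\Delta\;.
\end{equation}
In particular,
\begin{equation}\label{onclique}
f=1-g\quad\mbox{on }\Delta(C)\mbox{, for every clique }C\;.
\end{equation}

We begin with the two operations, averaging and shifting.

\begin{lemma}\label{lemmaAverage}
Let $h:\Delta\to\mathbb{R}$ be symmetric and strictly convex, and let
$\emptyset\ne S\subseteq\V$. Given $\m{x}\in\Delta$, form $\bar{\m{x}}$ by
replacing the entries in $S$ by their mean, and the entries outside $S$ (if any)
by theirs. Then $h(\bar{\m{x}})<h(\m{x})$ unless $\bar{\m{x}}=\m{x}$. In
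particular, $\m{x}(S)$ is the unique minimizer of $h$ on $\Delta(S)$.
\end{lemma}

\begin{proof}
Apply to $\m{x}$ all permutations of $\V$ which map $S$ to itself. The resulting
vectors have mean $\bar{\m{x}}$, and $h$ takes the value $h(\m{x})$ at each of
them. If $\bar{\m{x}}\neq\m{x}$ they are not all equal, so Jensen's inequality
gives $h(\bar{\m{x}})<h(\m{x})$. For the last statement, note that
$\bar{\m{x}}=\m{x}(S)$ whenever $\m{x}\in\Delta(S)$.
\end{proof}

\begin{lemma}\label{lemmaShift}
If the support of $\m{x}\in\Delta$ is not a clique, then $\m{x}$ lies strictly
between two points of $\Delta$ with smaller supports, and $f$ is convex on the
segment joining them. If $\Phi$ is strictly convex, then $f$ is strictly convex
on this segment.
\end{lemma}

\begin{proof}
Choose non-adjacent vertices $i\ne j$ in $\Supp{\m{x}}$, and take the segment
$\m{x}+t(\m{e}_i-\m{e}_j)$, $-x_i\le t\le x_j$. Since
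$(\m{e}_i-\m{e}_j)\tr\m{A}(\m{e}_i-\m{e}_j)=0$, the function $f-\Phi$ is affine
on it.
\end{proof}

The global equivalence follows by shifting and then averaging.

\begin{proposition}\label{propGlobal}
The characteristic vector of a clique is a global maximizer of \eqref{P} exactly
when the clique is maximum.
\end{proposition}

\begin{proof}
A convex function on a segment is largest at an endpoint. So, by repeated use of
Lemma \ref{lemmaShift}, any point of $\Delta$ can be replaced by one whose
support is a clique, without decreasing $f$.

Now let $C^*$ be a maximum clique, and let $\m{y}\in\Delta$ be any point whose
support is a clique. Enlarge $\Supp{\m{y}}$ to a set $S$ of $\omega(G)$ vertices,
which need not be a clique. By \eqref{onclique}, Lemma \ref{lemmaAverage}, and
(A3),
\[
f(\m{y})=1-g(\m{y})\;\le\;1-g(\m{x}(S))=1-g(\m{x}(C^*))=f(\m{x}(C^*))\;.
\]
Hence $\m{x}(C^*)$ is a global maximizer. If $\m{y}=\m{x}(C)$ for a clique $C$
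with $|C|<\omega(G)$, then $\m{y}\neq\m{x}(S)$ and the inequality is strict.
\end{proof}

We turn to the local equivalence. The idea for its harder half is to move a small
weight $s$ out of a maximal clique of size $k$ and to compare the terms of
\eqref{split}. The loss through $\m{x}\tr\m{B}\m{x}$ is at least about $2s/k$,
and the gain through $\|\m{x}\|_2^2$ is at most $2s/k$. The regularizer breaks
the tie.

\begin{proposition}\label{propLocal}
If $\Phi$ is strictly convex, then the local maximizers of \eqref{P} are exactly
the characteristic vectors of the maximal cliques, and all of them are strict.
\end{proposition}

\begin{proof}
{\bf Part 1.}
Let $\m{x}$ be a local maximizer. A strictly convex function has no local
maximizer in the interior of a segment, so by Lemma \ref{lemmaShift} the support
of $\m{x}$ is a clique. Let $C$ be a maximal clique containing it. By
\eqref{onclique}, $\m{x}$ is a local, hence global, minimizer of the convex
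function $g$ on $\Delta(C)$. Lemma \ref{lemmaAverage} gives $\m{x}=\m{x}(C)$.

{\bf Part 2.}
Let $C$ be a maximal clique of size $k$. We show that $\m{u}:=\m{x}(C)$ is a
strict local maximizer. By \eqref{onclique} and Lemma \ref{lemmaAverage},
$f(\m{x})<f(\m{u})$ for every $\m{x}\in\Delta(C)\setminus\{\m{u}\}$. So we may
assume that $C\ne\V$, and need only consider points $\m{x}\in\Delta$ with
\[
s:=\sum_{j\notin C}x_j>0\;.
\]
Lemma \ref{lemmaAverage}, with $h=\Phi$ and $S=\V$, shows that
\[
\delta:=\Phi(\m{u})-\Phi(\m{x}(\V))>0\;.
\]
Suppose that $r:=\|\m{x}-\m{u}\|_\infty<\min\{\delta/2,\,1/n\}$.

Since $C$ is maximal, each $j\notin C$ has a non-neighbor $i\in C$, and
$x_i\ge 1/k-r$. The pair $\{i,j\}$ contributes $2x_ix_j$ to
$\m{x}\tr\m{B}\m{x}$. Summing over $j\notin C$, we get
\begin{equation}\label{boundB}
\m{x}\tr\m{B}\m{x}\;\ge\;\frac{2s}{k}-2rs\;.
\end{equation}

Next, let $\bar{\m{x}}$ be the average from Lemma \ref{lemmaAverage} with $S=C$.
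Its entries are $(1-s)/k$ on $C$ and $s/(n-k)\le r$ outside $C$. Therefore
\[
\bar{\m{x}}=(1-t)\,\m{u}+t\,\m{x}(\V)\;,\qquad\mbox{where }\;
t:=\frac{ns}{n-k}\in[s,1]\;,
\]
and (A1) gives $\Phi(\bar{\m{x}})\le\Phi(\m{u})-t\delta\le\Phi(\m{u})-s\delta$.
Also, $\|\bar{\m{x}}\|_2^2\ge(1-s)^2/k\ge\|\m{u}\|_2^2-2s/k$. Hence, by
Lemma \ref{lemmaAverage} with $h=g$,
\begin{equation}\label{boundg}
g(\m{x})\;\ge\;g(\bar{\m{x}})\;\ge\;g(\m{u})-\frac{2s}{k}+s\delta\;.
\end{equation}
Adding \eqref{boundB} and \eqref{boundg}, and using \eqref{split} and
\eqref{onclique}, we conclude that
\[
f(\m{u})-f(\m{x})\;=\;g(\m{x})-g(\m{u})+\m{x}\tr\m{B}\m{x}
\;\ge\;s\,(\delta-2r)\;>\;0\;.\qedhere
\]
\end{proof}

Theorem \ref{HRtheorem} is now proved. Since a global maximizer is also a local
one, the two propositions show in addition that, for strictly convex $\Phi$,
every global maximizer of \eqref{P} is the characteristic vector of a maximum
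clique.

\begin{remark}\label{remarkRadius}
For a maximal clique $C\neq\V$, Part 2 shows that $\m{x}(C)$ is the unique
maximizer of $f$ among the points $\m{x}\in\Delta$ with
\[
\|\m{x}-\m{x}(C)\|_\infty<
\min\Big\{\frac{\Phi(\m{x}(C))-\Phi(\m{x}(\V))}{2}\,,\ \frac1n\Big\}\;.
\]
This radius depends only on $\Phi$, $n$, and $|C|$. Strict convexity of $\Phi$
entered Part 2 only through $\delta>0$, so the same conclusion holds under
{\rm(A1)--(A3)} whenever $\Phi(\m{x}(C))>\Phi(\m{x}(\V))$. That inequality cannot
simply be dropped: for $\Phi\equiv0$, a maximal clique which gives no local
maximizer is exhibited in \cite[Figure 1]{HR}.
\end{remark}

\section{Regularization functions.}
\label{sectExamples}

Let $\Phi(\m{x})=\sum_{i=1}^n\varphi(x_i)$, where $\varphi$ is continuous on
$[0,1]$ and satisfies $0<\varphi''<2$ on the open interval $(0,1)$. Then
$\varphi(t)$ and $t^2-\varphi(t)$ are strictly convex on $[0,1]$. Hence $\Phi$
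and $g$ are symmetric and strictly convex, and both propositions apply. This
covers the three regularizers tested in \cite{HR}, and also
\begin{align}
\Phi(\m{x})&=\alpha\|\m{x}\|_p^p\;,
&&p>2,\quad 0<\alpha\le\tfrac{2}{p(p-1)}\;,\label{pnorm}\\
\Phi(\m{x})&=\frac{2}{\beta^2}\sum_{i=1}^n(e^{-\beta x_i}-1)\;,
&&\beta>0\;.\label{exponential}
\end{align}
At any point with a zero entry, the Hessian of \eqref{pnorm} is singular and the
Hessian of \eqref{exponential} has norm $2$. So for $n\ge2$ the second part of
Theorem \ref{HRtheorem} applies to neither function. The $p$-norm regularizer of
\cite{HR} is $\alpha\|\m{x}+\epsilon\m{1}\|_p^p$ with $\epsilon>0$; example
\eqref{pnorm} shows that the equivalence does not need the shift.

\section{Conclusions.}
\label{sectConclusions}

We derived the global and local equivalence between the MCP and its general
regularized formulation from two elementary operations on the simplex. The first-
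and second-order analysis of earlier proofs was replaced by the sum of the two
estimates \eqref{boundB} and \eqref{boundg}. As a result, the Hessian conditions
on the regularizer can be relaxed to convexity conditions, and each local
maximizer comes with an explicit radius of optimality.

\end{document}
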